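\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

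\title{\bf Phase transitions of the smallest mean squared error for state-space models with differencing order one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a trend whose fractional difference of order $d=1/2$ is an i.i.d.\ sequence of shocks, observed with short-range dependent Gaussian errors of spectral density $f$. At this boundary order, Burman, Ding and Shumway showed that penalized least squares has mean squared error (MSE) of order $\log\log n/\log n$. We give an explicit asymptotic formula for the smallest MSE among all estimators, valid for every shock distribution with finite variance, and we attain it with a smoother that does not know the distribution. The formula has a sharp phase transition. Shocks smaller than $\sqrt{2\pi f(0)}$ contribute to the leading term as if they were Gaussian, larger shocks contribute nothing, and the critical window is described by the location of the maximum of a Brownian motion with drift. For rare shocks of a fixed size we find a second sharp transition, at $\sqrt{8\pi f(0)}$. Above it, the running total of the shocks can be estimated with vanishing MSE, uniformly in time. Below it, the smallest MSE for the running total grows like $\log n$.
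\end{abstract}

\section{Introduction}
A stochastic trend is the accumulated response to a sequence of shocks, and in many applications a few of these shocks are much larger than the rest \cite{DI,Kit}. Linear smoothers see only the variance of the shocks. It is therefore natural to ask how much of the trend can be recovered by any method, and when a linear smoother already does as well as possible. We study these questions for the model
\begin{equation}\label{eq_model}
Y_t=\mu_t+\eps_t,\qquad \nabla^d\mu_t=\gamma_t,\qquad 1\le t\le n,
\end{equation}
where the errors $\eps_t$ are stationary with variance $\sigma_\eps^2$ and spectral density $f$, and the shocks $\gamma_t$ are i.i.d.\ with mean zero and variance $\sigma^2$.

The standard estimator minimizes the penalized sum of squares
\begin{equation}\label{eq_pls}
\sum_t(Y_t-\mu_t)^2+\nu\sum_t(\nabla^d\mu_t)^2,\qquad \nu:=\sigma_\eps^2/\sigma^2 .
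\end{equation}
Its MSE was found by Burman and Shumway \cite{BS} for integer $d$, and by Burman, Ding and Shumway \cite{BDS} for all $d>0$. When the signal-to-noise ratio is of order one, the latter paper shows that the estimator is consistent exactly for $d\ge1/2$. At $d=1/2$ this scaling is $\sigma^2=\tau^2/\log n$, and \cite[Theorem 3.1(2)]{BDS} gives the MSE
\begin{equation}\label{eq_linear}
\frac{\sigma^2\log\nu}{\pi}(1+\oo(1))=\frac{\tau^2}{\pi}\,\frac{\log\log n}{\log n}(1+\oo(1)).
\end{equation}
This holds for every shock distribution. It leaves open whether the slow rate is a property of the problem or of the estimator.

We settle this question for Gaussian errors. Our main results are as follows. First, Theorem \ref{thm_trend} gives the smallest MSE among all estimators at $d=1/2$, for every shock distribution. Apart from an explicit critical window, it is obtained from \eqref{eq_linear} by replacing $\sigma^2$ with the truncated variance
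\[
\E\big[\gamma_1^2\,\one\{\gamma_1^2<2\pi f(0)\}\big].
\]
Thus \eqref{eq_linear} is optimal, with its constant, even for rare shocks that are larger than the noise level. It ceases to be optimal at an exact shock size. A single estimator, which uses only $\nu$ and $f(0)$, attains the formula for all distributions. Second, Theorem \ref{thm_total} concerns rare shocks of size $\pm\Delta$ and their running total $N_t=\gamma_1+\dots+\gamma_t$. Estimating $N_t$ is the same as estimating a trend made of random level shifts in nonstationary $1/f$ noise. Under the scaling above, the smallest MSE tends to zero if $\Delta^2>8\pi f(0)$ and is of order $\log n$ if $\Delta^2<8\pi f(0)$.

We next describe the related literature and the ideas that we borrow from it. For a slowly varying first-order autoregressive state, Goggin \cite{Gog} and Banerjee and Gurvich \cite{BG} show that the shocks may be treated as Gaussian. There the shock distribution has a fixed shape, and the reason is a central limit theorem. Exact filtering errors for Gaussian fractional signals are given in \cite{ACKM}. In our problem the likelihood ratio for one shock at an unknown time is a discrete Gaussian multiplicative chaos, and $2\pi f(0)$ corresponds to Kahane's critical parameter \cite{Kah}. We use Shamov's view of the chaos as the density of a random shift \cite{Sha}, and the method of analyzing it from a planted point \cite{Ber,Lyo}. A detection threshold of the same kind for paths in a tree appears in \cite{ACHZ}, and jumps of the optimal MSE in sparse models are studied in \cite{NZ}. Our smoother uses a scan with a scale-dependent penalty, in the spirit of \cite{DS}. To our knowledge the formula for the optimal MSE, its critical window and its adaptive attainment are new.

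The closest predecessor of Theorem \ref{thm_total} is the work of Garban and Sep\'ulveda \cite{GS}. They show that a planar Gaussian free field can be recovered from its fractional parts at low temperature but not at high temperature, without locating the transition. Our problem leads to the inverse-square discrete Gaussian chain \cite{FZ,Gar,KH} with disorder. The upper bound is an annealed Peierls argument, as in \cite{GS}, with multiscale contours in the tradition of Fr\"ohlich and Spencer \cite{FS}. The main difficulty is that no constant factor may be lost. Sharp constants of this type are known for inverse-square percolation and Ising models \cite{AN,IN,NS}, and a similar disorder-driven threshold is predicted for the planar XY model \cite{CL}.

The paper is arranged in the following way. Section \ref{sec_setup} gives the assumptions, Section \ref{sec_main} states the results, and Section \ref{sec_est} constructs the smoother. The technical proofs are in Appendices \ref{app_A} and \ref{app_B}.

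\vspace{3pt}
\noindent{\bf Conventions.} The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f$, and in Theorem \ref{thm_total} on $\Delta$, but not otherwise on the shock distribution or on $n$. We write $a\asymp b$ if $cb\le a\le Cb$, and $\E[X;A]=\E[X\one_A]$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\Phi$ is the standard normal distribution function.

\section{Background, assumptions and setup}\label{sec_setup}
As in \cite{BDS}, let $\calS_d$ be the $n\times n$ lower triangular Toeplitz matrix formed from the Taylor coefficients of $(1-z)^{-d}$. Then $\calS_\alpha\calS_\beta=\calS_{\alpha+\beta}$, and $\nabla^d=\calS_{-d}$. The coefficients for $d=1/2$ are $a_k=4^{-k}\binom{2k}{k}$, and we put $a_k=0$ for $k<0$. They decrease on $k\ge0$, and
\begin{equation}\label{eq_ak}
\pi a_k^2=k^{-1}+\OO(k^{-2})\quad(k\ge1),\qquad a_k-a_{k-1}=-\frac{a_k}{2k-1}\quad(k\ge0).
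\end{equation}
We call $s_x(t)=a_{t-x}$ the \emph{pulse} at time $x$. With zero initial conditions, the trend and the running total are
\[
\bm\mu=\calS_{1/2}\bm\gamma=\sum_{x=1}^n\gamma_xs_x,\qquad \bm N=\calS_1\bm\gamma=\calS_{1/2}\bm\mu .
\]

\begin{assumption}\label{assum}
We observe $\bm Y=\calS_{1/2}\bm\gamma+\bm\eps$, where:
\begin{enumerate}
\item $\{\eps_t\}_{t\in\mathbb Z}$ is a centered stationary Gaussian process. Its autocovariances satisfy $\sum_h|h\rho(h)|<\infty$, and $f(\omega)=\sum_h\rho(h)e^{\ii h\omega}$ is positive for all $\omega$.
\item The $\gamma_t$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of $\{\eps_t\}$. Their distribution may depend on $n$ in an arbitrary way.
\end{enumerate}
\end{assumption}

A small variance can arise because all shocks are small, because shocks are rare, or through any mixture of the two. The basic example of rare shocks is
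\begin{equation}\label{eq_three}
\PP(\gamma_t=\Delta)=\PP(\gamma_t=-\Delta)=p/2,\qquad \PP(\gamma_t=0)=1-p,\qquad 0<p\le1/2 .
\end{equation}
The scaling of \cite{BDS} corresponds to $p=\tau^2/(\Delta^2\log n)$.

The quantities of interest are
\[
\mathcal R_n=\inf_{\widehat{\bm\mu}}\frac{\E\|\widehat{\bm\mu}-\bm\mu\|^2}{n},\qquad
\mathcal R_n^{\rm tot}=\inf_{\widehat{\bm N}}\frac{\E\|\widehat{\bm N}-\bm N\|^2}{n}.
\]
The infima are over all measurable functions of $\bm Y$, which may depend on $f$ and on the shock distribution.

\section{Asymptotic behavior of the smallest mean squared error}\label{sec_main}
\subsection{Main results}
For a shock of size $z$, define
\begin{equation}\label{eq_kappa}
\kappa(z)=\sqrt{\log\nu}\,\Big(\frac b2-\frac1b\Big),\qquad b=\frac{|z|}{\sqrt{\pi f(0)}},
\end{equation}
with $\kappa(0)=-\infty$. Note that $\kappa(z)$ has the sign of $z^2-2\pi f(0)$. Let
\[
\Psi(\kappa)=\int_0^1\Phi(-\kappa\sqrt u)\,\dd u .
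\]
This function decreases continuously from $\Psi(-\infty)=1$ to $\Psi(\infty)=0$, and $\Psi(0)=1/2$.

\begin{theorem}\label{thm_trend}
Suppose Assumption \ref{assum} holds, $\nu\to\infty$ and $\nu/n\to0$. Then, uniformly in the shock distribution,
\begin{equation}\label{eq_main}
\mathcal R_n=\frac{\log\nu}{\pi}\Big\{\E\big[\gamma_1^2\,\Psi(\kappa(\gamma_1))\big]+\oo(\sigma^2)\Big\}.
\end{equation}
The MSE of the estimator in Section \ref{sec_est}, which depends only on $\nu$ and $f(0)$, has the same expansion.
\end{theorem}

We spell out three consequences for $\sigma^2=\tau^2/\log n$. First, by \eqref{eq_linear}, penalized least squares is asymptotically optimal among all estimators if and only if
\[
\E\big[\gamma_1^2\{1-\Psi(\kappa(\gamma_1))\}\big]=\oo(\sigma^2).
\]
Second, this condition holds whenever $\gamma_1/\sigma$ has a fixed distribution, which may be discrete or have no moment beyond the second. Third, for the distribution \eqref{eq_three} with $\Delta$ fixed,
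\[
\lim_{n\to\infty}\ \frac{\pi\log n}{\tau^2\log\log n}\,\mathcal R_n=
\begin{cases}1,&\Delta^2<2\pi f(0),\\ 1/2,&\Delta^2=2\pi f(0),\\ 0,&\Delta^2>2\pi f(0).\end{cases}
\]

One might expect that shocks above this threshold can also be counted. The next theorem shows that they must be exactly twice as large. Under \eqref{eq_three}, let $\widehat{\bm\gamma}$ minimize
\begin{equation}\label{eq_restricted}
\|\bm Y-\calS_{1/2}\bm g\|^2+\frac{2f(0)\log(1/p)}{\Delta^2}\,\|\bm g\|^2\qquad\text{over }\bm g\in\{-\Delta,0,\Delta\}^n,
\end{equation}
and put $\widehat{\bm N}=\calS_1\widehat{\bm\gamma}$. This is the criterion \eqref{eq_pls}, with another penalty weight, restricted to the possible trends.

\begin{theorem}\label{thm_total}
Suppose Assumption \ref{assum} and \eqref{eq_three} hold, with $\Delta>0$ fixed.
\begin{enumerate}
\item[(1).] If $\Delta^2>8\pi f(0)$, there are $p_0,C>0$ such that, for all $p\le p_0$ and all $n$,
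\[
\max_{1\le t\le n}\E(\widehat N_t-N_t)^2\le C\sqrt p .
\]
\item[(2).] If $\Delta^2<8\pi f(0)$ and $\log(1/p)=\oo(\log n)$, then $\mathcal R_n^{\rm tot}\asymp\log n$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Both parts apply when $\sigma^2=\tau^2/\log n$, and also when $p$ is small and fixed. Part (1) includes $t=n$, so the total can be tracked in real time. Theorem \ref{thm_total} is proved in Appendix \ref{app_B}. We add two remarks.

\begin{remark}
The data are equivalent to $\calS_{1/2}\bm Y=\bm N+\calS_{1/2}\bm\eps$, a step function observed in noise whose variance grows like $\log t$. Part (1) shows that this growth can be removed completely. No linear estimator can do so when $\sigma^2=\tau^2/\log n$. Indeed, its MSE depends on $(\Delta,p)$ only through $p\Delta^2$, so it obeys the lower bound of part (2) for every $\Delta$.
\end{remark}

\begin{remark}
Both theorems use that the errors are Gaussian, which \eqref{eq_linear} does not require. When the expectation in \eqref{eq_main} is $\oo(\sigma^2)$, we do not determine the exact order of $\mathcal R_n$. We also leave open the constant in part (2) of Theorem \ref{thm_total} and the case $\Delta^2=8\pi f(0)$.
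\end{remark}

\subsection{Blocking argument: proof of Theorem \ref{thm_trend}}
Set
\begin{equation}\label{eq_ell}
\ell=\lfloor\nu/(\log\nu)^{10}\rfloor,\qquad T=\log\ell,\qquad\text{so that}\qquad T\sim\log\nu,\quad \ell\sigma^2\asymp T^{-10}.
\end{equation}
We cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell$ and a shorter remainder. A block rarely contains two visible shocks, but on the logarithmic scale it is almost as long as the bandwidth $\nu$ of the linear smoother. Write $\sigma_*^2=\E[\gamma_1^2\Psi(\kappa(\gamma_1))]$. The following proposition is proved in Appendix \ref{app_A}.

\begin{proposition}\label{prop}
Under the assumptions of Theorem \ref{thm_trend}, the following hold uniformly over the blocks $B$ and the shock distribution.
\begin{enumerate}
\item[(1).] Every estimator satisfies $\pi\sum_{t\in B}\E(\widehat\mu_t-\mu_t)^2\ge\ell T\{\sigma_*^2-\oo(\sigma^2)\}$.
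\item[(2).] The estimator of Section \ref{sec_est} satisfies $\pi\sum_{t\in B}\E(\widehat\mu_t-\mu_t)^2\le\ell T\{\sigma_*^2+\oo(\sigma^2)\}$. Its total expected squared error on the remainder is $\OO(\ell T\sigma^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm_trend}]
Sum each bound over the $\lfloor n/\ell\rfloor$ blocks and divide by $\pi n$. Since $\ell/n\to0$, $T\sim\log\nu$ and $\sigma_*^2\le\sigma^2$, both bounds equal the right side of \eqref{eq_main}.
\end{proof}

The function $\Psi$ arises as follows. Let $\mathsf B$ be a standard Brownian motion, and let $\vartheta_\kappa$ be the almost surely unique maximizer of $\mathsf B(u)+\kappa u$ on $[0,1]$. Put $\vartheta_{-\infty}=0$ and $\vartheta_\infty=1$. By Sparre Andersen's identity \cite[Chapter VI]{Bert}, $\vartheta_\kappa$ has the same distribution as the time that this process spends above zero in $[0,1]$. Hence
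\begin{equation}\label{eq_SA}
\E\vartheta_\kappa=1-\Psi(\kappa).
\end{equation}
Informally, each unit of logarithmic scale supplies information $b^2/2$ about the time of a shock, while refining that time by one such unit costs information $1$. The balance behaves like a Brownian motion with drift, and the shock can be located down to the scale at which the balance is largest. The proofs show that a fraction $\vartheta_\kappa$ of the energy of its pulse is then recovered.

\section{Construction of the adaptive smoother}\label{sec_est}
Let $\ell$ and $T$ be as in \eqref{eq_ell}, and put $m=\lceil\nu\rceil$ and $\eta=T^{-2/3}$. In each block, relabel the times as $1,\dots,\ell$ and carry out the following steps.
\begin{enumerate}
\item Let $\overline Y$ be the average of the $m$ observations preceding the block, counting those before the start of the sample as zero. Put $Z_t=Y_t-\overline Y$.
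\item For integers $0\le u\le T$, let $r_u=\lceil\ell e^{-u}\rceil$, and define the truncated pulses
\[
g_{u,y}(t)=a_{t-y}\one\{t-y\ge r_u\},\qquad 1\le t,y\le\ell .
\]
Let $\mathcal D$ be the set of pairs $(u,y)$ with $u\ge1$, $y\in\{1,1+r_u,1+2r_u,\dots\}$ and $y\le\ell-\ell/T$.
\item Find a pair $(\widehat u,\widehat y)\in\mathcal D$ that maximizes
\[
\Lambda(u,y)=\sqrt{\pi/f(0)}\;|\langle Z,g_{u,y}\rangle|-(\sqrt2+\eta)u .
\]
\item If the maximum exceeds $T^{1/4}$, let $F(Z)$ be the orthogonal projection of $Z$ on $g_{\widehat u,\widehat y}$. Otherwise let $F(Z)=0$. Report $\widehat\mu_t=\overline Y+F(Z)(t)$.
\end{enumerate}
On the remainder we report $\overline Y$ alone. The exponents above are chosen to make the proofs simple, and they are not tuned for finite samples.

\appendix
\section{Proof of Proposition \ref{prop}}\label{app_A}
In both appendices we rescale the data so that $\pi f(0)=1$. Then $b=|z|$ in \eqref{eq_kappa}, and the two thresholds for $\Delta^2$ become $2$ and $8$. We shift time so that the block is $B=\{1,\dots,\ell\}$, and write
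\[
(g,h)=\pi\sum_{t\in B}g(t)h(t),\qquad |g|^2=(g,g),\qquad \lambda(x,y)=\log\frac{\ell}{|x-y|\vee1}.
\]

\subsection{Preliminary estimates}\label{app_prelim}
In this subsection $\ell\ge3$ is arbitrary and $T=\log\ell$. For real $g,h\in\ell^2(\mathbb Z)$, let $\widehat g(\omega)=\sum_tg(t)e^{-\ii t\omega}$ and
\[
[g,h]=\frac1{2\pi}\int_{-\pi}^\pi\frac{\widehat g(\omega)\overline{\widehat h(\omega)}}{f(\omega)}\,\dd\omega .
\]
This is the Cameron--Martin inner product of $\eps$. The corresponding linear functionals $[\eps,g]$ are centered Gaussian with covariances $[g,h]$. The law of $\eps+g$ has density $\exp([\eps,g]-[g,g]/2)$ with respect to that of $\eps$, and their total variation distance is at most $[g,g]^{1/2}$.

Pulses are not square summable, so we remove a common low-frequency part. For $x\in B$, define $e_x\in\ell^2(\mathbb Z)$ by
\[
\widehat e_x(\omega)=\big(e^{-\ii x\omega}-\one\{|\omega|<\pi/\ell\}\big)(1-e^{-\ii\omega})^{-1/2}.
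\]
Then $s_x-e_x$ does not depend on $x$. For $0\le k\le T$, let $e_x^k$ be the part of $e_x$ with frequencies $|\omega|\le\pi e^k/\ell$, so that $e_x^T=e_x$. Put
\[
X_k(x)=[\eps,e_x^k],\qquad K_k(x,y)=[e_x^k,e_y^k],\qquad W_k(x)=bX_k(x)+(b^2/2-1)k,
\]
where $b$ is a real parameter. The covariance of $X_k(x)$ and $X_{k'}(y)$ is $K_{k\wedge k'}(x,y)$.

\begin{lemma}\label{lem_basic}
The following hold uniformly in $\ell$ and $x,y\in B$.
\begin{enumerate}
\item[(a)] $0\le(s_x,s_y)\le\lambda(x,y)+C$ and $\ell^{-1}\sum_{x\in B}|s_x|^2=T+\OO(1)$.
\item[(b)] $\Var\{(\eps,g)\}\asymp|g|^2$ for every $g$. If $g$ is the difference of two pulses, each restricted to a possibly empty subinterval of $B$, then $\Var\{(\eps,g)\}=|g|^2+\OO(1)$.
\item[(c)] $K_k(x,y)=\min\{k,\lambda(x,y)\}+\OO(1)$ for $0\le k\le T$.
\item[(d)] If $|b|\le2$ and $k=\lfloor\lambda(x,y)\rfloor$, then
\[
\E\exp\{bX_T(y)+b^2\lambda(x,y)-b^2T/2-W_k(x)\}\le Ce^k .
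\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $r=|x-y|$. In $\pi\sum_{i<\ell}a_ia_{i+r}$, the terms with $i\le r$ contribute $\OO(1)$, and each other term is at most $\pi a_i^2$. Also $|s_x|^2=\log(\ell+1-x)+\OO(1)$. Both claims now follow from \eqref{eq_ak}.

For (b), extend $g$ by zero outside $B$. The variance is $(\pi/2)\int f|\widehat g|^2$, which gives the first claim. Summation by parts shows that a restricted pulse has $|\widehat g(\omega)|\le C|\omega|^{-1/2}$. The second claim follows because $|f(\omega)-f(0)|\le C|\omega|$.

For (c), we have $|\widehat e_x(\omega)|^2\le C\ell^2|\omega|$ on $|\omega|<\pi/\ell$, so these frequencies contribute $\OO(1)$. Since $\{\pi f(\omega)|1-e^{-\ii\omega}|\}^{-1}=\omega^{-1}+\OO(1)$ on $(0,\pi]$, the other frequencies contribute
\[
\int_{\pi/\ell}^{\pi e^k/\ell}\frac{\cos((x-y)\omega)}{\omega}\,\dd\omega+\OO(1)=\min\{k,\lambda(x,y)\}+\OO(1).
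\]

For (d), part (c) shows that $X_T(y)-X_k(x)$ has variance $T-k+\OO(1)$. The logarithm of the expectation is therefore
\[
\tfrac{b^2}2(T-k)+b^2k-\tfrac{b^2}2T-\big(\tfrac{b^2}2-1\big)k+\OO(1)=k+\OO(1).\qedhere
\]
\end{proof}

Since $\sum_y\lambda(x,y)\le C\ell$, the averages of $(s_x,s_y)$ and of $K_T(x,y)$ over pairs $x\ne y$ are $\OO(1)$. Consequently, if numbers $z_i$ are placed at distinct, uniformly random times $x_i\in B$, then
\begin{equation}\label{eq_perm}
\E\Big|\sum_iz_is_{x_i}\Big|^2=(T+\OO(1))\sum_iz_i^2+\OO(1)\Big(\sum_iz_i\Big)^2 .
\end{equation}
The same formula holds for $\E[g,g]$ with $g=\sum_iz_ie_{x_i}$.

\subsection{The lower bound}
We now return to \eqref{eq_ell}. To prove a statement uniformly in $b$, we take an arbitrary sequence of values of $b$ and pass to a subsequence along which $\kappa(b)\to\kappa_*\in[-\infty,\infty]$. Write $\mmse(w\mid Z)=\E|w-\E(w\mid Z)|^2$. We first treat a single shock.

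\begin{lemma}\label{lem_one}
Let $x$ be uniform on $B$ and independent of $\eps$, and let $Z=\eps+be_x$. Then, uniformly in $b$,
\[
\mmse(s_x\mid Z)\ge T\{\Psi(\kappa(b))-\oo(1)\}.
\]
\end{lemma}

\begin{proof}
There is nothing to prove if $\kappa_*=\infty$. So let $\kappa_*<\infty$, in which case $|b|\le2$ eventually. Given $Z$, draw $x'$ independently from the conditional law of $x$. By Lemma \ref{lem_basic}(a),
\[
\mmse(s_x\mid Z)=\E|s_x|^2-\E(s_x,s_{x'})\ge T-\E\lambda(x,x')-C .
\]
In view of \eqref{eq_SA}, it suffices to prove that
\begin{equation}\label{eq_goal}
\limsup\PP(\lambda(x,x')\ge\alpha T)\le\PP(\vartheta_{\kappa_*}\ge\alpha),\qquad 0<\alpha<1,
\end{equation}
and to integrate over $\alpha$.

Define
\[
L_k(y)=\exp\{b[Z,e_y^k]-b^2K_k(y,y)/2\},\qquad M_k=\ell^{-1}\sum_{y\in B}L_k(y).
\]
The conditional probability of $y$ given $Z$ is $L_T(y)/(\ell M_T)$. By Lemma \ref{lem_basic}(c),
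\[
\log L_k(y)=bX_k(y)+b^2\min\{k,\lambda(x,y)\}-b^2k/2+\OO(1).
\]
Write $W_k=W_k(x)$, and let $k$ range over the integers in $[0,T]$. Each of the following three events has probability tending to one.

(i) $\ell^{-1}\sum_yL_T(y)\exp(-W_{\lfloor\lambda(x,y)\rfloor})\le T^2$. Indeed, by Lemma \ref{lem_basic}(d), the left side has mean at most $C\max_x\sum_y(|x-y|\vee1)^{-1}\le CT$.

(ii) $M_T\ge T^{-2}M_k$ for all $k$. The law of $Z$ has density $M_T$ with respect to that of $\eps$, and $M_k$ has mean one under the latter law. So $\E(M_k/M_T)=1$, and Markov's inequality and a union bound apply.

(iii) $M_k\ge T^{-1}e^{W_k}$ for all $k$. The set $I=\{y\in B:|y-x|\le\ell e^{-k}\}$ has at least $\ell e^{-k}$ points, and $K_k=k+\OO(1)$ on $I\times I$. Jensen's inequality on $I$ gives
\[
\log M_k\ge W_k+\frac b{|I|}\sum_{y\in I}\{X_k(y)-X_k(x)\}-C .
\]
Given $x$, the middle term is centered Gaussian with bounded variance, and a union bound applies.

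On these three events,
\[
\PP\big(\lambda(x,x')\ge\alpha T\mid x,Z\big)\le T^5\exp\Big(\max_{k\ge\lfloor\alpha T\rfloor}W_k-\max_kW_k\Big).
\]
Given $x$, the process $X_k(x)$ has independent Gaussian increments and variance $k+\OO(1)$. If $\kappa_*$ is finite, then $|b|\to\sqrt2$ and $W_{\lfloor Tu\rfloor}/(|b|\sqrt T)$ converges weakly, in the uniform norm, to $\mathsf B(u)+\kappa_*u$. Since $\log T=\oo(\sqrt T)$, this gives \eqref{eq_goal}. If $\kappa_*=-\infty$, then $(1-b^2/2)\sqrt T\to\infty$ and $W_{\lfloor Tu\rfloor}/\{(1-b^2/2)T\}\to-u$ uniformly, in probability. The left side of \eqref{eq_goal} is then zero.
\end{proof}

\begin{proof}[Proof of part (1) of Proposition \ref{prop}]
Let $\mathcal G$ be the unordered list of $\gamma_1,\dots,\gamma_\ell$. Put
\[
v=\sum_{j\in B}\gamma_js_j,\qquad Z=\eps+\sum_{j\in B}\gamma_je_j .
\]
The data are a function of $Z$, $\mathcal G$ and the shocks outside $B$. Those shocks determine $\bm\mu-v$ and are independent of $(v,Z,\mathcal G)$. The left side of part (1) is therefore at least $\E\mathcal V$, where $\mathcal V$ is $\mmse(v\mid Z)$ computed conditionally on $\mathcal G$. Given $\mathcal G$, the shocks in $B$ are in uniformly random order.

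We use two elementary facts. First, $\mmse(w\mid Z)^{1/2}$ is $1$-Lipschitz in $w$ for the $L^2$ norm. Second, suppose that $|w|\le A$ and that the laws of $(w,Z)$ and $(w,Z')$ are at total variation distance $\delta$. Then $\mmse(w\mid Z)$ and $\mmse(w\mid Z')$ differ by at most $4A^2\delta$.

For $j\in B$, let
\[
E_j=\Big\{\sum_{i\in B\setminus\{j\}}\gamma_i^2+\Big(\sum_{i\in B\setminus\{j\}}\gamma_i\Big)^2\le T^{-5}\Big\}.
\]
This event is independent of $\gamma_j$, and $\PP(E_j^c)\le CT^{-5}$ by \eqref{eq_ell}. The two cases below are disjoint and are determined by $\mathcal G$. In both we work conditionally on $\mathcal G$.

\emph{Case 1: $E_j$ holds for some $j$ with $|\gamma_j|>1/T$.} Then no other $E_i$ holds. Let $b=\gamma_j$. Its time $x$ is uniform on $B$. By \eqref{eq_perm}, $\E|v-bs_x|^2\le CT^{-4}$, and the laws of $(x,Z)$ and $(x,\eps+be_x)$ are at distance at most $CT^{-2}$. Lemma \ref{lem_one} and the two facts give
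\[
\mathcal V\ge b^2T\{\Psi(\kappa(b))-\oo(1)\}.
\]

\emph{Case 2: $E_j$ holds for some $j$ with $|\gamma_j|\le1/T$.} Let $\overline\gamma$ be the mean of the shocks in $B$. Let $z_1,z_2,\dots$ be the values $\gamma_i-\overline\gamma$ in order of decreasing modulus, and let $x_1,x_2,\dots$ be their times. Put $Q=\sum z_i^2\le2T^{-2}$ and $w=v-\E v=\sum z_is_{x_i}$. By \eqref{eq_perm}, $\E|w|^2=Q(T+\OO(1))$.

Reveal $x_1,x_2,\dots$ one at a time. Two possible values of $x_i$ can be coupled by exchanging $x_i$ with a later time in the list, and this changes $w$ by at most $4|z_i|\max_x|s_x|$. The martingale increments of $w$ are thus bounded by $C|z_i|\sqrt T$. Burkholder's inequality in Hilbert space gives $\E|w|^4\le C(QT)^2$. Hence $w'=w\one\{|w|^2\le QT^{5/4}\}$ satisfies $\E|w-w'|^2\le CQT^{3/4}$.

Let $Z'=\eps+\overline\gamma\sum_je_j$, which is independent of $w$. By \eqref{eq_perm}, the laws of $(w,Z)$ and $(w,Z')$ are at distance at most $C\sqrt{QT}\le CT^{-1/2}$. The two facts give $\mathcal V\ge QT(1-\oo(1))$.

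Since $Q=\sum_j\gamma_j^2-\ell\overline\gamma^2$ and $\Psi\le1$, the two cases show that we always have
\[
\mathcal V\ge T\sum_{j\in B}\one_{E_j}\gamma_j^2\{\Psi(\kappa(\gamma_j))-\oo(1)\}-T\ell\overline\gamma^2,
\]
where the $\oo(1)$ is deterministic. Taking expectations, and using $\E(\ell\overline\gamma^2)=\sigma^2$, completes the proof.
\end{proof}

\subsection{The upper bound}
With our normalization, $\Lambda(u,y)=|(Z,g_{u,y})|-(\sqrt2+\eta)u$. Let $P_{u,y}$ be the projection on $g_{u,y}$, and let $U=\max_{\mathcal D}|P_{u,y}\eps|^2$. Each term in this maximum is the square of a Gaussian variable of bounded variance, and at most $2e^u$ pairs have a given $u$. Therefore
\begin{equation}\label{eq_U}
\PP(U>C(T+z))\le e^{-z},\qquad z\ge0 .
\end{equation}
Suppose that $Z=w+\eps$, and let $P$ be the projection chosen by the smoother, with $P=0$ if the threshold is not exceeded. We define the gain
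\begin{equation}\label{eq_gain}
G:=|w|^2-|F(Z)-w|^2=|Pw|^2-|P\eps|^2\ge-U\one\{P\ne0\}.
\end{equation}

Fix $x\in B$. For $(u,y)\in\mathcal D$, let $k=k(u,y)=\min\{u,\lfloor\lambda(x,y)\rfloor\}$. Then $|x-y|\le\ell e^{-k}\le r_k$, so at most $3e^{u-k}$ pairs have given values of $u$ and $k$. We claim that
\begin{equation}\label{eq_atoms}
|g_{u,y}|^2=u+\OO(\log T),\quad (s_x,g_{u,y})=k+\OO(\log T),\quad |g_{u,y}-g_{k,x}|^2\le u-k+C .
\end{equation}
The first relation follows from \eqref{eq_ak} and $\ell/T\le\ell-y\le\ell$.

For the second, write $g_{u,y}=g_{k,y}+g'$, where $g'$ is $s_y$ restricted to $r_u\le t-y<r_k$. If $k=u$, then $g'=0$. If $k<u$, then $|x-y|\ge cr_k$, and so $(s_x,g')\le Cr_k^{-1/2}\sum_{i\le2r_k}a_i\le C$. In $(s_x,g_{k,y})=\pi\sum_{r_k\le i\le\ell-y}a_ia_{i+y-x}$, the terms with $i\le2r_k$ contribute $\OO(1)$, and each other term is $1/i+\OO(r_k/i^2)$. The sum is thus $k+\OO(\log T)$.

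For the third, $g_{k,y}-g_{k,x}$ vanishes for $t<y$. It is $\OO(r_k^{-1/2})$ everywhere, and it is $\OO(r_k(t-y)^{-3/2})$ for $t-y>2r_k$. Hence $|g_{k,y}-g_{k,x}|\le C$. Moreover $|g'|^2\le u-k+C$ and $(g',g_{k,y}-g_{k,x})=-(g',g_{k,x})\le0$. This proves \eqref{eq_atoms}.

Put $\xi_k=(\eps,g_{k,x})$ and $\zeta=T^{1/5}$. Let $\Omega_x$ be the event that, for all $(u,y)\in\mathcal D$,
\[
|(\eps,g_{u,y})-\xi_k|\le\sqrt2(u-k)+\zeta,\qquad |\xi_k|\le0.4k+\zeta,\qquad |P_{u,y}\eps|^2\le C_0(u+\zeta),
\]
where $C_0$ is a large constant. A centered Gaussian variable with variance at most $j+C$ exceeds $\alpha j+\zeta$ with probability at most $C_\alpha e^{-\alpha^2j/2-\alpha\zeta}$. We apply this with $\alpha=\sqrt2$ and $\alpha=0.4$, using Lemma \ref{lem_basic}(b) and \eqref{eq_atoms}. A union bound gives $\PP(\Omega_x^c)\le e^{-c\zeta}$ for large $T$.

\begin{lemma}\label{lem_scan}
Let $w=bs_x+R$ and $Z=w+\eps$, where the random vector $R$ may depend on $\eps$.
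\begin{enumerate}
\item[(a)] If $|b|\le1$ and $T$ is large, then $P=0$ on $\Omega_x\cap\{|R|\le2/T\}$.
\item[(b)] If $|b|>1$, $x\le\ell-\ell/T$ and $\PP(|R|>2/T)\le1/T$, then, uniformly in $b$, $x$ and $R$,
\[
\E G\ge b^2T\{1-\Psi(\kappa(b))-\oo(1)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $\Omega_x\cap\{|R|\le2/T\}$. By \eqref{eq_atoms},
\begin{equation}\label{eq_scan}
|(Z,g_{u,y})-bk-\xi_k|\le\sqrt2(u-k)+D,\qquad D:=\zeta+C(1+|b|)\log T .
\end{equation}
If $|b|\le1$, then $1.4<\sqrt2$ gives $\Lambda(u,y)\le\zeta+D<T^{1/4}$. This proves (a).

For (b), we may assume by symmetry that $b>1$. Let $V_k=|bk+\xi_k|-\sqrt2k$, and note that $V_0=0$. By \eqref{eq_scan}, $\Lambda(u,y)\le V_k-\eta u+D$. For each $u$, the largest grid point $y\le x$ gives a pair in $\mathcal D$ with $k(u,y)=u$, and for this pair $\Lambda(u,y)\ge V_u-\eta u-D$. Let $\widehat k=k(\widehat u,\widehat y)$, and reset $\widehat u=\widehat k=0$ if $P=0$. In either case,
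\begin{equation}\label{eq_argmax}
V_{\widehat k}-\eta\widehat u\ge\max_{0\le k\le T}(V_k-\eta k)-2D-T^{1/4}.
\end{equation}
In particular $0\le\widehat u-\widehat k\le(2D+T^{1/4})/\eta$, which is $\oo(T)$ if $b$ is bounded.

By Lemma \ref{lem_basic}(b), the variance of $\xi_k-\xi_{k'}$ equals $|k-k'|+\OO(\log T)$ and is at most $C|k-k'|$. Also $\xi_0=0$. So the Gaussian process $\xi_{\lfloor Tu\rfloor}/\sqrt T$ converges weakly to $\mathsf B(u)$ in the uniform norm. Observe that
\[
\eta T=\oo(\sqrt T),\qquad (b-\sqrt2)\sqrt{\log\nu}=\frac{2b}{b+\sqrt2}\,\kappa(b).
\]
If $\kappa_*$ is finite, then $V_{\lfloor Tu\rfloor}/\sqrt T$ converges weakly to $\mathsf B(u)+\kappa_*u$. The absolute value in $V_k$ does not affect this limit, because it acts only for $k=\OO_{\PP}(\sqrt T)$, where $\xi_k=\oo_{\PP}(\sqrt T)$. If $\kappa_*=\pm\infty$, then $V_{\lfloor Tu\rfloor}/(|b-\sqrt2|T)\to\pm u$ uniformly, in probability. In all cases $D+T^{1/4}+\eta T$ is negligible on the scale used, so \eqref{eq_argmax} shows that $\widehat k/T$ converges weakly to $\vartheta_{\kappa_*}$. Moreover $\widehat u-\widehat k=\oo_{\PP}(T)$. This holds because $b$ is bounded when $\kappa_*<\infty$, and because $\widehat k\le\widehat u\le T$ when $\kappa_*=\infty$.

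If $\kappa_*=-\infty$, then $G\ge-C_0(\widehat u+\zeta)=-\oo_{\PP}(T)$. Otherwise $\vartheta_{\kappa_*}>0$ almost surely. For the selected $g$, we have
\[
|g|^2=\widehat k+\oo_{\PP}(T),\qquad (w,g)=b\{\widehat k+\oo_{\PP}(T)\},\qquad (\eps,g)=\oo_{\PP}(T).
\]
By \eqref{eq_gain}, $G/(b^2T)$ then converges weakly to $\vartheta_{\kappa_*}$. On the whole probability space, the negative part of $G/(b^2T)$ is at most $U/T$, which is uniformly integrable by \eqref{eq_U}. Fatou's lemma and \eqref{eq_SA} give (b).
\end{proof}

\begin{proof}[Proof of part (2) of Proposition \ref{prop}]
On $B$, let $w=\bm\mu-\overline Y\one$. Then $Z=w+\eps$ and $|\widehat{\bm\mu}-\bm\mu|^2=|w|^2-G$. Write
\[
w=v+v^--\overline\eps\one,\qquad v=\sum_{j\in B}\gamma_js_j,
\]
where $v^-$ is the contribution of the shocks before the block and $\overline\eps$ is the noise part of $\overline Y$. The three terms are independent and centered.

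For $k\ge0$, the coefficient of $\gamma_{-k}$ in $v^-(t)$ is $a_{k+t}-m^{-1}\sum_{i=0}^{m-1}a_{k-i}$. The average here is always $\OO(m^{-1/2})$, and for $k>2m$ the coefficient is $\OO(mk^{-3/2})$. Hence $\E v^-(t)^2\le C\sigma^2\log(em/t)$, and
\begin{equation}\label{eq_past}
\E|v^-|^2\le C\ell\sigma^2\log T,\qquad \E|\overline\eps\one|^2\le C\ell\sigma^2,\qquad \E|w|^2=\ell\sigma^2\{T+\OO(\log T)\}.
\end{equation}
The same calculation gives the bound for the remainder. It remains to prove that
\begin{equation}\label{eq_gaingoal}
\E G\ge\ell T\{\sigma^2-\sigma_*^2-\oo(\sigma^2)\}.
\end{equation}

Since $\overline\eps$ is Gaussian, the event $\Omega'=\{|\overline\eps\one|\le1/T\}$ fails with probability at most $e^{-T}$. For $j\in B$, let
\[
H_j=\Big\{|v+v^--\gamma_js_j|\le1/T,\ \max_{i\in B\setminus\{j\}}|\gamma_i|\le1\Big\}.
\]
This event is independent of $\gamma_j$, and $\PP(H_j^c)\le CT^{-7}$ by \eqref{eq_ell} and \eqref{eq_past}. The events $H_j\cap\{|\gamma_j|>1\}$ with $j\le\ell-\ell/T$ are disjoint. Let $A$ be their union. We apply Lemma \ref{lem_scan}(b) conditionally on the shocks. Since $1-\Psi(\kappa(b))\to0$ uniformly in $|b|\le1$, we obtain
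\[
\E[G;A]\ge\ell T\{\sigma^2-\sigma_*^2-\oo(\sigma^2)\}.
\]
By \eqref{eq_U} and \eqref{eq_gain}, $\E[G;A^c]\ge-CT\,\PP(P\ne0,A^c)-Ce^{-T/2}$. So \eqref{eq_gaingoal} follows if $\PP(P\ne0,A^c,\Omega')=\oo(\ell\sigma^2)$. By Lemma \ref{lem_scan}(a), this event is covered by the following five events.
\begin{enumerate}
\item For some $j$, $|\gamma_j|>1/T$ and $H_j$ fails. This has probability at most $C\ell\sigma^2T^{-5}$.
\item For some $j>\ell-\ell/T$, $|\gamma_j|>1$. This has probability at most $C\ell\sigma^2/T$.
\item For some $j$, $1/T<|\gamma_j|\le1$ and $\Omega_j$ fails. This has probability at most $\ell\sigma^2T^2e^{-c\zeta}$.
\item Either $|v^-|^2>T^{1/6}$ or $|v^\circ|^2>T^{1/6}$, where $v^\circ=\sum_j\gamma_j\one\{|\gamma_j|\le1/T\}s_j$. The first has probability $\oo(\ell\sigma^2)$ by \eqref{eq_past}. So does the second, because $|\E v^\circ|\le T\sigma^2|\sum_js_j|\le CT\ell\sigma^2$ and, by independence,
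\[
\E|v^\circ-\E v^\circ|^4\le C\{(\ell\sigma^2T)^2+\ell\sigma^2\}\le C\ell\sigma^2 .
\]
\item $|v+v^-|^2\le4T^{1/6}$, $\Omega'$ holds and $P\ne0$. Regard $\Omega_1$ as a subset of $\mathbb R^B$. Lemma \ref{lem_scan}(a) with $b=0$ shows that $\eps+v+v^-\notin\Omega_1$. We condition on the shocks and apply the Cauchy--Schwarz inequality to the density of the shifted noise. The probability is at most $e^{CT^{1/6}}\PP(\Omega_1^c)^{1/2}=\oo(T^{-10})$.
\end{enumerate}
Each probability is $\oo(\ell\sigma^2)$, which completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm_total}}\label{app_B}
\subsection{The energy and the reduced error}
Extend vectors in $\mathbb R^n$ by zero to the times $i\le0$. Define
\[
\calE(h,h')=\pi\langle\calS_{-1/2}h,\calS_{-1/2}h'\rangle,\qquad \calE(h)=\calE(h,h).
\]

\begin{lemma}\label{lem_J}
We have $\calE(h,h')=\sum_{-\infty<i<j\le n}J_{ij}(h_i-h_j)(h'_i-h'_j)$, where
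\begin{equation}\label{eq_J}
J_{ij}=\frac{\pi a_{n-i}a_{n-j}(2n-i-j+1/2)}{2\{(i-j)^2-1/4\}}\ge\frac1{(i-j)^2}.
\end{equation}
\end{lemma}

\begin{proof}
The coefficients $c_k=a_k-a_{k-1}$ of $\calS_{-1/2}$ satisfy $\sum c_k=0$ and $\sum|c_k|=2$. So the symmetric matrix with entries $\pi\sum_{t\le n}c_{t-i}c_{t-j}$, indexed by all $i,j\le n$, has zero row sums. This gives the representation with $J_{ij}=-\pi\sum_{t\le n}c_{t-i}c_{t-j}$.

Fix $i<j$, and put $\alpha=n-i$ and $\beta=n-j$. We prove the formula by induction on $n\ge j$. For $\beta=0$ both sides equal $\pi a_\alpha/(2\alpha-1)$. By \eqref{eq_ak}, the inductive step is the identity
\[
(2\alpha-1)(2\beta-1)\big(\alpha+\beta+\tfrac12\big)-4\alpha\beta\big(\alpha+\beta-\tfrac32\big)=-2\big\{(\alpha-\beta)^2-\tfrac14\big\}.
\]
Finally, $c_\alpha c_\beta>0$ for $\beta\ge1$. So $J_{ij}$ decreases in $n$, and its limit is $\{(i-j)^2-1/4\}^{-1}$.
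\end{proof}

Suppose that $\Delta^2>8$, and fix $\delta\in(0,1/10)$ such that
\[
\chi:=\frac{\Delta^2}{8}(1-5\delta)(1-10\delta)>1 .
\]
Fix $t\in\{1,\dots,n\}$, and call $t$ and $n+1$ the \emph{marks}. For $q\in\{0,\pm1,\pm2\}^n$, let $\calP=\supp q\cup\{t,n+1\}$. For an integer interval $I$, let $w_I=|I|\cdot|I\cap\supp q|$. We call $I$ \emph{removable} if its endpoints lie in $\supp q$, it contains no mark, and
\[
\sum_{x\in I}q_x=0,\qquad \dist(I,\calP\setminus I)\ge Mw_I^{1+\delta}.
\]
Here $M\ge6$ is a constant chosen in Lemma \ref{lem_inter}. We call $q$ \emph{reduced} if it has no removable interval.

Starting from any $q$, we repeatedly set it to zero on an interval that is removable for the current vector, until we reach a reduced vector $q'$. Let $h=\calS_1q$ and $h'=\calS_1q'$. Then $h-h'=\sum_Ih^I$, where the sum is over the removed intervals. Each $h^I$ is supported in $I$ and satisfies $\sum_i|h^I_i|\le w_I$, with $w_I$ evaluated at the moment of removal. In particular, $h_t=h'_t$.

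The first lemma shows that the removed part interacts weakly with what is left.

\begin{lemma}\label{lem_inter}
If $M=M(\delta)$ is large enough, then $|\calE(h',h-h')|\le\delta\,\calE(h')$.
\end{lemma}

\begin{proof}
For $i\le n$, let $\phi_i=\sum_{j\le n,\,j\ne i}J_{ij}|h'_i-h'_j|$. Since $h'$ is integer valued, $\sum_i\phi_i\le2\calE(h')$. By Lemma \ref{lem_J},
\[
|\calE(h',h^I)|\le w_I\max_{i\in I}\phi_i .
\]
Say that a removed interval $I$ has class $l$ if $2^l\le w_I<2^{l+1}$. Put $R_l=M2^{l(1+\delta)}$, and let $I^+$ be the set of integers within distance $R_l/3$ of $I$. Then $|I^+|\ge R_l/3$ and $|I|\le w_I/2\le R_l/6$.

The interval $I$ is at distance at least $R_l$ from $n+1$, from $\supp q'$, and from the endpoints of every interval removed later. A later interval of the same class is too short to contain $I$. So the sets $I^+$ of one class are disjoint subsets of $(-\infty,n]$.

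Let $i\in I$ and $i'\in I^+$. Then $|i-i'|\le R_l/2$, $h'_i=h'_{i'}$ and $n+1-i'\asymp n+1-i$. If $h'_j\ne h'_i$, then $|i-j|\ge R_l$, so that $|i'-j|\asymp|i-j|$. By \eqref{eq_J}, $J_{ij}\le CJ_{i'j}$ for all such $j$, and hence $\phi_i\le C\phi_{i'}$. Here $C$ is an absolute constant. Averaging over $i'$ gives
\[
|\calE(h',h^I)|\le\frac{C}{M2^{l\delta}}\sum_{i'\in I^+}\phi_{i'}.
\]
We sum first within each class and then over $l$. The result is at most $CM^{-1}(1-2^{-\delta})^{-1}\calE(h')$.
\end{proof}

The second lemma compares the energy of a reduced vector with the cost of describing it. Consider the gaps between consecutive points of $\calP'=\supp q'\cup\{t,n+1\}$. Among the gaps that lie between the two marks, we omit one of maximal length. Let $g_1,g_2,\dots$ be the lengths of all the other gaps. If $k=|\supp q'|$, there are at most $k$ of them.

\begin{lemma}\label{lem_entropy}
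For every reduced $q'$, we have $(1-10\delta)\sum_i\log g_i\le\calE(h')+Ck$.
\end{lemma}

\begin{proof}
For an integer $r\ge1$, split $\calP'$ into \emph{$r$-clusters} by cutting every gap longer than $r$. The marks lie in different clusters exactly when the omitted gap is cut. So the number $n(r)$ of clusters without a mark equals $|\{i:g_i>r\}|$, and
\begin{equation}\label{eq_count}
\sum_i\log g_i\le\sum_{r\ge1}\frac{n(r)}r .
\end{equation}
Call the sum of $q'$ over a cluster its \emph{charge}. We divide the unmarked $r$-clusters into three types, and bound the contribution of each type to the right side of \eqref{eq_count}.

\emph{Clusters with nonzero charge.} The increment $h'_j-h'_{j-r}$ is the sum of $q'$ over the window $(j-r,j]$, and this window meets at most one $r$-cluster. Every window that meets an unmarked cluster has $j\le n$. The increments over the windows that meet such a cluster add up to $r$ times its charge. Since the increments are integers, $\sum_{j\le n}(h'_j-h'_{j-r})^2$ is at least $r$ times the number of clusters of this type. By \eqref{eq_J}, their total contribution is at most $\calE(h')$.

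\emph{Clusters with zero charge and at least $r^\delta$ points.} There are at most $kr^{-\delta}$ of these for each $r$, so they contribute at most $Ck$.

\emph{Clusters with zero charge and fewer than $r^\delta$ points.} Let $A$ be such a cluster for some $r$, and let $I$ be the interval that it spans. Let $g^-$ be its largest internal gap, and let $g^+=\dist(I,\calP'\setminus I)$. Then $A$ is an $r'$-cluster exactly for $g^-\le r'<g^+$. We have $w_I\le|A|^2g^-$ and $|A|<(g^+)^\delta$. Since $I$ is not removable,
\[
g^+<M(|A|^2g^-)^{1+\delta}\le Mg^-(g^+)^{5\delta}.
\]
The contribution of $A$ over all scales is therefore at most
\[
1+\log(g^+/g^-)\le1+\log M+5\delta\log g^+ .
\]
These sets $A$ have at least two points and are nested or disjoint, so there are at most $k$ of them. Assign to each $A$ an adjacent gap of length $g^+$. The omitted gap can be avoided: if it is such a gap, then $A$ lies between the marks, and by maximality the other adjacent gap also has length $g^+$. Each gap is assigned at most twice, because $A$ is a $(g^+-1)$-cluster adjacent to it. The third type thus contributes at most $Ck+10\delta\sum_i\log g_i$.

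Inserting the three bounds in \eqref{eq_count} proves the lemma.
\end{proof}

\subsection{Proof of part (1)}
We apply the reduction to $q=(\widehat{\bm\gamma}-\bm\gamma)/\Delta$. Then $|\widehat N_t-N_t|=\Delta|h'_t|\le2\Delta k$. After division by $2f(0)$, the criterion \eqref{eq_restricted} is
\[
\frac\pi2\|\bm Y-\calS_{1/2}\bm g\|^2+\log(1/p)\,|\supp\bm g| .
\]
Each entry of $\widehat{\bm\gamma}-\Delta q'$ equals $\widehat\gamma_x$ or $\gamma_x$, so this vector is admissible. We compare its criterion with that of $\widehat{\bm\gamma}$. By Lemma \ref{lem_inter}, $\calE(h)-\calE(h-h')\ge(1-2\delta)\calE(h')$. With $v=\calS_{1/2}q'$, we obtain
\begin{equation}\label{eq_event}
\pi\Delta\langle\bm\eps,v\rangle\ge\frac{\Delta^2}2(1-2\delta)\calE(h')+\log(1/p)\sum_{x\in\supp q'}\big(1-2\cdot\one\{\gamma_x\ne0\}\big).
\end{equation}

We now bound the probability of \eqref{eq_event} for a fixed reduced $q'$ with $k\ge1$ nonzero entries. By continuity, $f(\omega)\le(1+\delta)f(0)+C|1-e^{\ii\omega}|^2$. Hence
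\[
\Var(\pi\langle\bm\eps,v\rangle)\le(1+\delta)\calE(h')+C\big(\|\calS_{-1/2}q'\|^2+v_n^2\big)\le(1+\delta)\calE(h')+Ck .
\]
Here we used $\|\calS_{-1/2}q'\|\le2\|q'\|$ and $|v_n|\le2\sum_{i<k}a_i\le C\sqrt k$. Also
\[
\E\exp\big\{-\tfrac12\log(1/p)\big(1-2\cdot\one\{\gamma_x\ne0\}\big)\big\}\le2\sqrt p .
\]
We apply the exponential Markov inequality with parameter $1/2$, and then Lemma \ref{lem_entropy}. The probability of \eqref{eq_event} is at most
\[
(C\sqrt p)^k\exp\Big\{-\frac{\Delta^2}8(1-5\delta)\calE(h')\Big\}\le(C\sqrt p)^k\prod_ig_i^{-\chi}.
\]

The vector $q'$ is determined by the ordered list $(g_i)$, its $k$ nonzero values, whether $t\in\supp q'$, the rank of $t$ in $\calP'$, and the rank of the omitted gap. For each list there are therefore at most $2\cdot4^k(k+1)^2$ vectors. Since $\chi>1$, the sum of $\prod_ig_i^{-\chi}$ over the lists is at most $C^k$. A union bound gives
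\[
\E(\widehat N_t-N_t)^2\le8\Delta^2\sum_{k\ge1}k^2(k+1)^2(C\sqrt p)^k .
\]
The constant does not depend on $n$ or $t$, and the series is $\OO(\sqrt p)$ for small $p$. \qed

\subsection{Proof of part (2)}
The estimator $\calS_{1/2}\bm Y$ has MSE at most $\|f\|_\infty\sum_{k<n}a_k^2\le C\log n$. For the lower bound, we construct two versions of the model that have the same data and different running totals.

Let $\ell\in[\sqrt n,n]$ be a power of two, and let $B\subset\{1,\dots,n\}$ be a dyadic interval of length $\ell$. We relabel it as $\{1,\dots,\ell\}$ and use the notation of Section \ref{app_prelim}. Let $\psi$ be the Haar vector that equals $\ell^{-1/2}$ on the left half of $B$ and $-\ell^{-1/2}$ on the right half. We claim that, for large $n$, every estimator satisfies
\begin{equation}\label{eq_haar}
\E\langle\widehat{\bm N}-\bm N,\psi\rangle^2\ge c\ell .
\end{equation}
The Haar vectors are orthonormal. There are at least $n/(2\ell)$ of them for each of at least $c\log n$ values of $\ell$. So \eqref{eq_haar} and Bessel's inequality give $\mathcal R_n^{\rm tot}\ge c\log n$.

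Put $\beta=\Delta/2<\sqrt2$. Let $x$ and $y$ be uniform on the integers in $I_1=(0,\ell/8]$ and $I_2=(3\ell/8,\ell/2]$, independently of each other and of $(\bm\gamma,\eps)$. We modify $(\bm\gamma,\eps)$ in two ways:
\begin{align*}
(+):&\quad\text{set }(\gamma_x,\gamma_y)=(\Delta,0)\text{ and replace }\eps\text{ by }\eps-\beta(s_x-s_y),\\
(-):&\quad\text{set }(\gamma_x,\gamma_y)=(0,\Delta)\text{ and replace }\eps\text{ by }\eps+\beta(s_x-s_y).
\end{align*}
The two versions give the same $\bm Y$, while their values of $\langle\bm N,\psi\rangle$ differ by $\Delta(y-x)/\sqrt\ell\ge\Delta\sqrt\ell/4$. Let $\PP^\pm$ be the laws of the modified pairs $(\bm\gamma,\eps)$, and let
\[
A=\big\{|\langle\widehat{\bm N}-\bm N,\psi\rangle|\ge\Delta\sqrt\ell/8\big\}.
\]
Then $\PP^+(A)+\PP^-(A)\ge1$. We show below that the densities $D^\pm=\dd\PP^\pm/\dd\PP$ satisfy
\begin{equation}\label{eq_tight}
\PP^\pm(D^\pm>H)\le1/4
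\end{equation}
for some constant $H$. Choosing the sign for which $\PP^\pm(A)\ge1/2$, we then get $\PP(A)\ge1/(4H)$, and \eqref{eq_haar} follows.

We prove \eqref{eq_tight} for $D^+$, the other case being the same. Recall that $s_x-s_y=e_x-e_y$, and note that $K_T=\OO(1)$ on $I_1\times I_2$. The Cameron--Martin formula and Lemma \ref{lem_basic}(c) give $D^+\le CD_1D_2$, where
\[
D_1=\frac1\ell\sum_{z\in I_1}\frac{\one\{\gamma_z=\Delta\}}{p/2}\,e^{-\beta X_T(z)-\beta^2T/2},\qquad
D_2=\frac1\ell\sum_{z\in I_2}\frac{\one\{\gamma_z=0\}}{1-p}\,e^{\beta X_T(z)-\beta^2T/2}.
\]
For $z\in I_1$, the modification $(+)$ changes $X_T(z)$ to $X_T(z)-\beta\lambda(x,z)+\OO(1)$. In terms of the unmodified variables, and with $b=-\beta$, the modified value of $D_1$ is therefore at most
\begin{equation}\label{eq_D1}
\frac C\ell\sum_{z\in I_1}\Gamma_z\exp\{bX_T(z)+b^2\lambda(x,z)-b^2T/2\}.
\end{equation}
Here $\Gamma_x=2/p$, and for $z\ne x$ the factor $\Gamma_z=2\cdot\one\{\gamma_z=\Delta\}/p$ has mean one and is independent of $\eps$.

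Let $\theta=(1-\beta^2/2)/2>0$, and define
\[
W^*=\max_{k}\{W_k(x)+\theta k\}=\max_k\{bX_k(x)-\theta k\},
\]
where $k$ ranges over the integers in $[0,T]$. Since $X_k(x)$ has variance $k+\OO(1)$, a union bound shows that $\PP(W^*>u)\le Ce^{-cu}$. Now multiply the $z$th term of \eqref{eq_D1} by $\exp\{-W_k(x)-\theta k\}$, with $k=\lfloor\lambda(x,z)\rfloor$, and call the resulting sum $\Sigma$. Then \eqref{eq_D1} is at most $e^{W^*}\Sigma$. By Lemma \ref{lem_basic}(d),
\[
\E\Sigma\le\frac C\ell\sum_{r=1}^\ell\Big(\frac\ell r\Big)^{1-\theta}+\frac{C\ell^{-\theta}}p\le C,
\]
because $\ell\ge\sqrt n$ and $\log(1/p)=\oo(\log n)$. Hence $D_1$ is bounded in probability under $\PP^+$, uniformly in $B$ and in large $n$. The same argument, with $y$ in place of $x$ and $b=\beta$, applies to $D_2$. This proves \eqref{eq_tight} and completes the proof of Theorem \ref{thm_total}. \qed

\end{document}
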